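# An Exponential Lower Bound for Natural Cutting Planes in Lipschitz Variational Inequalities with a Dual Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz variational inequalities on the $n$-dimensional cube that have a dual (Minty) solution, and methods that evaluate the mapping only at points satisfying all earlier natural cuts. To reach a small accuracy $\epsilon$, a deterministic method of this kind needs $(c/\epsilon)^{n-1}$ evaluations in the worst case when $n\ge2$, and this exponent is exact. When $n\ge 6$, a randomized one that is always correct needs $(c/\epsilon)^{n-2}$ evaluations in expectation. With the strict cuts of Marcotte and Zhu, $O(n\log(n/\epsilon))$ evaluations suffice.

**Keywords:** variational inequalities, cutting planes, Minty condition, lower bounds

## 1. Introduction. Notation and definitions

Marcotte and Zhu [5] proved a convergence theorem for a cutting plane method under two hypotheses on the mapping $F$: it is Lipschitz continuous, and the dual variational inequality is solvable. The earlier method of Goffin et al. [3] uses the *natural cut*

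$$\langle F(x^k),x-x^k\rangle\le 0. \tag{1}$$

Marcotte and Zhu instead take the normal from a second evaluation of $F$, at an auxiliary point that may violate earlier cuts. We show that, under their hypotheses, no efficient method can stay within the natural cuts. Every deterministic method that does so has exponential worst-case cost, however it chooses its iterates and its output. The same holds for the expected cost of randomized methods that are always correct.

Crouzeix et al. [2] studied monotonicity conditions under which cutting plane methods converge. Natural cuts at centers are well known to stall on a plane rotation field. For monotone mappings, however, averaging the iterates recovers an approximate solution (see Nemirovski et al. [6]), so that example gives no complexity bound.

The closest work is that of Anagnostides et al. [1]. They combined a strict cut with the ellipsoid method to obtain a polynomial algorithm whenever $F$ is Lipschitz and has a dual solution; see [8] for an extension to inclusions. In Section 6.3 of [1] they ask whether the auxiliary step is necessary, and give a two-dimensional numerical example in which the ellipsoid method fails without it. We know of no earlier bound showing that an arbitrary choice of iterates within the natural cuts cannot replace that step.

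Throughout, $X=[-1,1]^n$, norms are Euclidean, $r_+=\max\{r,0\}$ and $r_-=(-r)_+$. A point $x\in X$ is an *$\epsilon$-solution* if

$$g_P(x):=\max_{y\in X}\langle F(x),x-y\rangle\le\epsilon,$$

and a *solution* if $g_P(x)=0$. A point $x^*\in X$ is a *dual solution* if

$$\langle F(x),x-x^*\rangle\ge0\quad\forall x\in X.$$

When $F$ is continuous, dual solutions are solutions. Let $\mathcal M_n$ be the class of 1-Lipschitz mappings $F:X\to\mathbb R^n$ that satisfy $\|F\|\le1$ and have a dual solution.

A *deterministic method* evaluates $F$ at points $x^0,x^1,\dots$ of $X$, each chosen from the values already seen. It may stop and return any point of $X$.¹ A *randomized method* is a probability distribution over deterministic ones. Only evaluations of $F$ are counted. A method has *tolerance* $\tau\ge0$ if

$$\langle F(x^j),x^k-x^j\rangle\le\tau\|F(x^j)\|\quad\text{for all } j<k. \tag{2}$$

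It is *natural* if it has tolerance $0$. This means that $x^k$ lies in the localization set $X^k$ cut out of $X$ by the earlier inequalities (1).² Every dual solution lies in every $X^k$.

Our results for $\mathcal M_n$ and small $\epsilon$ are as follows. Here $c>0$ is an absolute constant and $C_n$ depends only on $n$.

| Methods | Lower bound | Upper bound |
|---|---|---|
| Deterministic, natural, $n\ge2$ | $(c/\epsilon)^{n-1}$ | $C_n\epsilon^{-(n-1)}$ |
| Randomized, natural, always correct, $n\ge6$ (expected cost) | $(c/\epsilon)^{n-2}$ | $C_n\epsilon^{-(n-1)}$ |
| Deterministic, tolerance $0<\tau\le\epsilon$, $n\ge3$ | $\min\{c\log(1/\tau),(c/\epsilon)^{n-2}\}$ | $O(n\log(n/\tau))$ |

We also show that natural cuts become efficient when the Jacobian of $F$ has a known Lipschitz constant. The obstruction is therefore tied to the regularity assumed in [5].

Our hard mappings have a unique solution and satisfy the hypotheses of Theorem 1 of [5]. We do not claim that they are quasimonotone on all of $X$. The proofs use two standard devices, resisting oracles [7] and averaging over instances [9].

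## 2. A lower bound for deterministic methods

The first proposition shows that a solution can be hidden anywhere in a set that the method fails to cut. The field $\varphi$ in its statement need not have a dual solution.

**Proposition 1.** *Let $\varphi:X\to\mathbb R^n$ be $\Lambda$-Lipschitz, with $\Lambda\ge1$ and $\|\varphi\|\le1$, and let $0<\epsilon\le1/(32\Lambda)$. There are mappings $F_a\in\mathcal M_n$, indexed by $a\in[-3/4,3/4]^n$, such that $a$ is the only solution for $F_a$ and the following holds.*

*Let $A$ be a set of such indices at mutual distances at least $192\epsilon$. Run a deterministic method on $8\epsilon\varphi$ for at most $N$ evaluations, and suppose that each evaluated point satisfies*

$$\|\varphi(x^k)\|=1,\qquad\langle\varphi(x^k),x^k-a\rangle\ge0\quad\forall a\in A. \tag{3}$$

*Then, for all but at most $N+1$ points $a\in A$, the method run on $F_a$ does not return an $\epsilon$-solution within $N$ evaluations.*

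**Proof:** For $\|f\|\le1$ and $\|e\|=1$, set

$$P(f,e)=f+\langle f,e\rangle_-\,e,\qquad R(f,e)=P(f,e)+(1-\|P(f,e)\|)\,e.$$

The vector $P$ is the projection of $f$ onto the half-space $\langle\cdot,e\rangle\ge0$. Hence $\|P\|\le1$, $\|R\|\le1$, $\langle R,e\rangle\ge0$ and

$$\|R\|^2\ge\|P\|^2+(1-\|P\|)^2\ge1/2.$$

Moreover, $R(f,e)=f$ if $\|f\|=1$ and $\langle f,e\rangle\ge0$. Since $P$ is 1-Lipschitz in $f$ and 2-Lipschitz in $e$, the mapping $R$ is 2-Lipschitz in $f$ and 5-Lipschitz in $e$.

Let $\rho=96\epsilon$. Define $F_a(a)=0$ and, for $x\ne a$,

$$F_a(x)=8\epsilon\,\min\Big\{1,\frac{\|x-a\|}{\rho}\Big\}\,R\Big(\varphi(x),\frac{x-a}{\|x-a\|}\Big).$$

This mapping is continuous. Away from $a$, its local Lipschitz constant is at most $8\epsilon(6/\rho+2\Lambda)\le1$. It has $a$ as a dual solution, so $F_a\in\mathcal M_n$.

For $x\ne a$, the point $a-F_a(x)/(4\|F_a(x)\|)$ lies in $X$, which gives

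$$g_P(x)\ge\langle F_a(x),x-a\rangle+\|F_a(x)\|/4\ge\|F_a(x)\|/4>0.$$

Thus $a$ is the only solution, and $g_P(x)\ge\sqrt2\,\epsilon$ whenever $\|x-a\|\ge\rho$.

The run on $8\epsilon\varphi$ involves at most $N$ evaluated points and one output. Each of them is at distance less than $\rho$ from at most one point of $A$. For every remaining $a\in A$, (3) gives $F_a(x^k)=8\epsilon\varphi(x^k)$ for all $k$. The two runs then coincide, and the output, if there is one, is not an $\epsilon$-solution for $F_a$. □

Proposition 3 of [5] guarantees that a strict cutting plane contains no dual solution. We now place the solution on the very first natural cutting plane.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c$, and consider a deterministic method that returns an $\epsilon$-solution for every $F\in\mathcal M_n$.*

(i) *If $n\ge2$ and the method is natural, it makes more than $(c/\epsilon)^{n-1}$ evaluations for some $F\in\mathcal M_n$.*

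(ii) *If $n\ge3$ and the method has tolerance $\tau\in(0,1/8]$, it makes more than $\min\{\log_{25}(1/(8\tau)),\,(c/\epsilon)^{n-2}\}$ evaluations for some $F\in\mathcal M_n$.*

**Proof:** We may assume that the method makes at least one evaluation. Choose orthonormal coordinates $(\xi,\zeta)$ in the plane of the first two variables so that $x^0$ has $\xi\le0$ and $\zeta=0$. Let

$$D=\{a:\ 1/4\le\xi(a)\le1/2,\ \zeta(a)=0,\ |a_i|\le3/4\text{ for }i\ge3\}.$$

Define a field $\psi$ whose only nonzero components are

$$\psi_\xi=-4(1-4\xi)_+\,(|\zeta|+\xi_+),\qquad\psi_\zeta=8\xi-1.$$

The second component vanishes only when $\xi=1/8$, and there $\psi_\xi\le-1/4$. Hence $\varphi=\psi/\|\psi\|$ is Lipschitz on $X$ with an absolute constant. For $a\in D$ and $x\in X$,

$$\langle\psi(x),x-a\rangle\ \ge\ (1-4\xi)_+^2\,|\zeta|+(8\xi-1)\zeta\ \ge\ -8\,\xi_+\,\zeta_-. \tag{4}$$

For $\zeta\ge0$, the last step uses $(1-4\xi)_+^2\ge1-8\xi$.

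At $x^0$ the field $\varphi$ is the unit vector in the direction of decreasing $\zeta$. By (2), all points evaluated in the run on $8\epsilon\varphi$ satisfy $\zeta\ge-\tau$.

(i) Here $\tau=0$, so (4) gives (3) for all $a\in D$. The set $D$ contains a grid of spacing $192\epsilon$ with at least $(768\epsilon)^{-(n-1)}$ points. If $c$ is small and $N=\lfloor(c/\epsilon)^{n-1}\rfloor$, this number exceeds $N+1$. Proposition 1 gives the result.

(ii) Let $N$ be the integer part of the stated minimum. We give $\psi$ a third component $\xi_+\,b(x_3)$, which vanishes at $x^0$. The function $b$ is built during the run.

Start from $I_0=[-1,1]$. When $x^k$ is proposed, let $I_{k+1}$ be the second or the fourth closed fifth of $I_k$, chosen so as not to contain $x^k_3$. If the method stops early, choose the remaining fifths arbitrarily.

For $0\le k\le N$, let $b$ equal $-5^{-k}$ at the left end of $I_k$ and $5^{-k}$ at its right end. Interpolate linearly between consecutive endpoints. Then $|b|\le1$ and $b$ is 2-Lipschitz, so the normalized field still has an absolute Lipschitz constant. The value $b(x_3^k)$ depends only on $I_0,\dots,I_{k+1}$, so the construction is consistent with the run.

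Let $\omega$ be the midpoint of $I_N$, and note that $|\omega|\le3/5$. For $k<N$, the numbers $b(x_3^k)$ and $x_3^k-\omega$ have the same sign and absolute values at least $5^{-N}$. For $a\in D$ with $a_3=\omega$, (4) now gives

$$\langle\psi(x^k),x^k-a\rangle\ge\xi(x^k)_+\,(25^{-N}-8\tau)\ge0.$$

These points $a$ include a grid of spacing $192\epsilon$ with at least $(768\epsilon)^{-(n-2)}>N+1$ points. Proposition 1 applies again. □

## 3. A lower bound for randomized methods

The preceding construction depends on the exact position of $x^0$, so a random start avoids it. We shall replace it by a *finite* list of fields, one of which defeats any given deterministic natural method.

The idea is as follows. Every cut of a rotation field contains the axis of rotation in its boundary. Two such cuts at different angles confine the method to one side of a hyperplane through that axis, and this hyperplane can be taken from a finite list. A method can avoid the second cut by staying on the first cutting plane. We therefore make it cut once for each of two axes, and then push it away from the intersection of the two cutting planes.

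In this section $W=[-1,1]^6$, and points of $W$ are written $x=(x_1,x_2,x_3)$ with blocks $x_j\in\mathbb R^2$. We write $B(p,r)$ for a closed ball intersected with $W$. A field $\psi:S\to\mathbb R^6$ on a compact set $S\subset W$ *spares* a set $D\subset W$ if it is Lipschitz, vanishes nowhere, and satisfies

$$\langle\psi(x),x-a\rangle\ge0\quad\forall x\in S,\ a\in D.$$

Fields that spare $D$ on two disjoint compact sets combine into a field that spares $D$ on the union.

**Proposition 2.** *Let $S\subset T\subset W$ be nonempty compact sets, and let $\psi$ spare $D$ on $S$. Suppose that a Lipschitz field $g$ on $W$ satisfies $\langle g(x),x-a\rangle\ge\beta>0$ for all $x\in T\setminus S$ and $a\in D$. Then $\psi$ extends to a field that spares $D$ on $T$.*

**Proof:** Extend $\psi$ to a Lipschitz field on $W$. The functions $x\mapsto\langle\psi(x),x-a\rangle$, for $a\in D$, are nonnegative on $S$ and have a common Lipschitz constant $L$. The field

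$$\psi(x)+\frac{L+1}{\beta}\operatorname{dist}(x,S)\,g(x)$$

agrees with $\psi$ on $S$. On $T\setminus S$, its inner product with $x-a$ is at least $\operatorname{dist}(x,S)>0$. □

A *strategy* is a deterministic rule that proposes a finite or infinite sequence of points of $W$. It receives a unit vector in answer to each point, and it obeys all the resulting natural cuts.

**Proposition 3.** *There is a finite list of triples $(\psi,T,D)$ with the following properties. In each triple, $D$ is a four-dimensional disc of positive radius in $[-3/4,3/4]^6$, and $\psi$ spares $D$ on $T$. For every strategy there is a triple in the list such that the strategy, when answered by $\psi/\|\psi\|$, never leaves $T$.*

**Proof:** Set

$$\theta=10^{-2},\qquad\eta=10^{-5},\qquad\gamma=\theta\eta^2/100.$$

Fix a finite $\gamma$-net of $W$, and let $[y]$ be a net point with $\|y-[y]\|\le\gamma$. We build $\psi$ while playing against the strategy, and we never alter it at a point already answered. Answers are always normalized.

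*Rotation fields.* Let $J$ be the rotation of $\mathbb R^2$ by a right angle. To *attach* block $j$ to a point $p$, choose $c_j\in\{(1/4,0),(-1/4,0)\}$ with $\|p_j-c_j\|\ge1/4$, choose a sign, and set

$$V_j(x)=\pm\frac{J(x_j-c_j)}{\|x_j-c_j\|},\qquad u_j=V_j(p),\qquad s_j(x)=\langle u_j,c_j-x_j\rangle.$$

We also regard $V_j(x)$ as a vector of $\mathbb R^6$ supported on block $j$. The function $s_j$ is 1-Lipschitz and vanishes at $p$. Wherever the terms are defined,

$$\langle V_j(x),x-a\rangle=\langle V_j(x),c_j-a_j\rangle,\qquad\|V_j(x)-V_j(q)\|\le\frac{2\|x-q\|}{\|q_j-c_j\|}. \tag{5}$$

Let $\Delta_j$ be the closed disc of center $c_j-u_j/4$ and radius $1/8$. Then $s_j(a)\ge1/8$ whenever $a_j\in\Delta_j$. By (5), $\|V_j-u_j\|\le32\eta$ on $B(p,4\eta)$. It follows that, on this ball, $V_j$ spares every $a$ with $a_j\in\{c_j\}\cup\Delta_j$.

For a block that is not yet attached, let $\Delta_j$ be the disc of center $0$ and radius $1/8$. For an attached block $j$, put

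$$D_j=\{a:\ a_j=c_j,\ a_i\in\Delta_i\text{ for }i\ne j\}.$$

This is a four-dimensional convex subset of $[-3/4,3/4]^6$. Call block $j$ *primed* once a point $y$ within $4\eta$ of its attachment point has received the answer $V_j(y)$.

We first describe two moves that end the game.

*Closing move.* Suppose that:

- block $j$ is primed;
- $\psi$ spares $D_j$ on a compact set $S$ that contains all answered points, and $D_j\not\subset S$;
- some point $y$ with $s_j(y)\ge\theta$ has received an answer $\nu'=\pm V_j(y)$.

Let $\nu$ be the answer that primed block $j$. Since $\|y_j-c_j\|<2$,

$$|\det(\nu,\nu')|=\frac{|\langle\nu,c_j-y_j\rangle|}{\|y_j-c_j\|}\ge\frac{\theta-64\eta}{2}>\frac\theta4.$$

The plane cone generated by $\nu$ and $\nu'$ thus has angle greater than $\theta/4$. It contains $-v$ for some $v$ in a fixed finite set of unit vectors. By (5), the two cuts read $\langle\nu,x_j-c_j\rangle\le0$ and $\langle\nu',x_j-c_j\rangle\le0$. All later points therefore lie in

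$$H=\{x\in W:\langle v,x_j-c_j\rangle\ge0\}.$$

Choose a four-dimensional disc $D\subset D_j$, of center $a^\circ$ and radius $r>0$, such that $B(a^\circ,2r)$ misses $S$. On $H\cap B(a^\circ,2r)$, let $\psi$ be the constant vector $v$ placed in block $j$. This spares $D$.

Outside that ball, $\langle x-a^\circ,x-a\rangle\ge2r^2$ for all $a\in D$. Proposition 2, with $g(x)=x-a^\circ$, extends $\psi$ to a field sparing $D$ on $T=S\cup H$. The strategy never leaves $T$.

*Jump move.* Suppose that block $j$ is primed, and that $\psi$ spares $D_j$ on a compact set $S$ that contains all answered points and misses $D_j$. Suppose that the next point $y$ satisfies

$$\operatorname{dist}(y,S)>2\gamma,\qquad s_j(y)\ge\theta.$$

The ball $B([y],\gamma)$ misses $S$. On it $s_j>0$, so $V_j$ is defined, and $V_j$ spares $D_j$ by (5). Set $\psi=V_j$ on this ball, add the ball to $S$, and answer $y$. The ball is too small to cover $D_j$, so the closing move applies.

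The following steps force one of these moves. In each step we wait for the strategy to leave some set. If it never does, we take the current field, its domain and a disc in $D_1$ as the required triple.

**Step 1 (priming the first block).** Let $p=[x^0]$, and attach blocks 1 and 2 to $p$. On $B(p,4\eta)$, set

$$\psi=\lambda V_1+(1-\lambda)V_2.$$

Here $\lambda$ is Lipschitz with values in $[0,1]$, equal to 1 on $B(p,\eta)$ and to 0 outside $B(p,2\eta)$. Since $V_1\perp V_2$, this field does not vanish, and it spares $D_1\cup D_2$. The first answer primes block 1. Wait for the first point $y\notin B(p,2\eta)$.

**Step 2 (priming a second block).** There are three cases.

(a) If $y\in B(p,4\eta)$, its answer primes block 2. Put $m=2$ and $S=B(p,4\eta)$.

(b) If $y\notin B(p,4\eta)$ and $s_1(y)\ge\theta$, restrict $\psi$ to $B(p,2\eta)$, which misses $D_1$. Make the jump move for block 1.

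(c) If $y\notin B(p,4\eta)$ and $s_1(y)<\theta$, restrict $\psi$ to $B(p,2\eta)$. Attach block 3 to $[y]$, choosing the sign so that $s_3(p)\le0$. Set $\psi=V_3$ on $B([y],\gamma)$ and answer $y$, which primes block 3. Put $m=3$, and let $S$ be the union of these two disjoint balls. The change of $\Delta_3$ is harmless, because the earlier field has zero third block.

In cases (a) and (c), blocks 1 and $m$ are primed, $\psi$ spares $D_1\cup D_m$ on $S$, and $s_1+s_m\le2\theta$ on $S$.

**Step 3 (leaving the two cutting planes).** Define

$$h(x)=s_1(x)+s_m(x)+\frac{\theta}{24}\|x\|^2,\qquad E_l=\{x\in W:h(x)\le l\theta\}.$$

On $W$, the function $h$ is 2-Lipschitz and exceeds $s_1+s_m$ by at most $\theta/4$. It satisfies

$$h(z)=h(x)+\langle\nabla h(x),z-x\rangle+\frac\theta{24}\|z-x\|^2. \tag{6}$$

On $D_1\cup D_m$ we have $h\ge1/8$, so this set misses $E_7$. The squared diameter of $W$ is 24, and (6) gives

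$$\langle-\nabla h(x),x-a\rangle\ge1/8-8\theta>0\quad\forall x\in E_7,\ a\in D_1\cup D_m. \tag{7}$$

The set $\{3\theta\le h\le7\theta\}$ misses $S$. Put $\psi=-\nabla h$ on it. By (7) and Proposition 2, $\psi$ extends to a field sparing $D_1\cup D_m$ on $E_7$.

Wait for the first point $y\notin E_4$. Note that

$$x\notin E_4\ \Longrightarrow\ \max\{s_1(x),s_m(x)\}>3\theta/2. \tag{8}$$

If $y\notin E_6$, then $\operatorname{dist}(y,E_4)>\theta$. In that case restrict $\psi$ to $E_4$ and make the jump move, which (8) permits. Otherwise answer $y$ with $-\nabla h(y)$ and go to Step 4.

**Step 4 (forcing a second rotation cut).** Let $q=[y]$. By (8), choose $j\in\{1,m\}$ with $s_j(y)>3\theta/2$. Then $B(q,4\eta)\subset E_7$, and $s_j\ge\theta$ on this ball.

By (6) and the natural cut at $y$, every later point $x$ satisfies $h(x)\ge h(y)+\theta\|x-y\|^2/24$. Every later point outside $B(q,2\eta)$ therefore lies in the compact set

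$$Z=\{x\in W:\ \|x-q\|\ge2\eta,\ h(x)\ge4\theta+\theta\eta^2/24\}.$$

The distance from $Z$ to $E_4$ is at least $\theta\eta^2/48>2\gamma$.

Choose $\sigma\in\{1,-1\}$ so that $\langle\sigma V_j(q),c_j-a_j\rangle\ge0$ when $a_j$ is the center of $\Delta_j$. Replace $\Delta_j$ by a subdisc of radius $1/32$ on which this quantity is at least $1/16$, and shrink the sets $D_i$ accordingly. By (5), $\|V_j-V_j(q)\|\le8\eta/\theta<1/100$ on $B(q,4\eta)$. Hence $\sigma V_j$ spares both $D_1$ and $D_m$ on that ball.

Keep $\psi$ only on $E_4\cup B(q,\gamma)$, which contains all answered points. Set $\psi=\sigma V_j$ on the disjoint compact set $Z\cap B(q,4\eta)$. Extend it again to $E_7$ by (7) and Proposition 2.

Wait for the first later point $y'\notin B(q,2\eta)$. We know that $y'\in Z$.

- If $y'\in B(q,4\eta)$, it receives the answer $\sigma V_j(y')$. The closing move applies with $S=E_7$.
- Otherwise, restrict $\psi$ to $E_4\cup B(q,2\eta)$. The point $y'$ is at distance greater than $2\gamma$ from this set. By (8), the jump move applies to block 1 or block $m$.

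This ends the game. The resulting triple can be fixed as a function of the cases that occurred, at most four net points, and finitely many choices of indices, signs and $v$. Only finitely many triples therefore arise. □

**Theorem 2.** *There are absolute constants $c,p_0>0$ with the following property. Let $n\ge6$ and $0<\epsilon\le c$. For every randomized natural method there is a mapping $F\in\mathcal M_n$ on which, with probability at least $p_0$, the method does not return an $\epsilon$-solution within $(c/\epsilon)^{n-2}$ evaluations.*

*In particular, if the method returns an $\epsilon$-solution almost surely, its expected number of evaluations on $F$ is at least $p_0(c/\epsilon)^{n-2}\ge(p_0c/\epsilon)^{n-2}$.*

**Proof:** Let $K$ be the length of the list in Proposition 3. For each triple, extend $\psi$ to a Lipschitz field on $W$ and divide it by $\max\{\|\psi(x)\|,\min_T\|\psi\|\}$. Regard the result as a field $\varphi$ on $X$ that depends only on the first six coordinates and has zero remaining components. These $K$ fields have a common absolute Lipschitz constant.

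Each set $D\times[-1/2,1/2]^{n-6}$ contains an $(n-2)$-dimensional cube whose side is an absolute constant. For $c$ small, it therefore contains a grid $A$ of spacing $192\epsilon$ with at least $(4c/\epsilon)^{n-2}$ points. With $N=\lfloor(c/\epsilon)^{n-2}\rfloor$, we have $N+1\le|A|/2$.

Draw a triple uniformly from the list, then draw $a$ uniformly from its grid. Let $F_a$ be the mapping of Proposition 1.

Fix a deterministic natural method. When it is run on the fields $8\epsilon\varphi$, the first six coordinates of its iterates follow a strategy. By Proposition 3, condition (3) holds for at least one triple. By Proposition 1, the method then fails within $N$ evaluations with probability at least $p_0=1/(2K)$ over our draw.

Averaging over the random choices of a randomized method gives one fixed mapping $F_a$ on which it fails with probability at least $p_0$. □

The constant $p_0$ is very small. A natural method cannot discard its cuts and restart, so the usual amplification argument does not apply. We do not know whether $p_0$ can be taken close to 1.

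## 4. Three upper bounds

The next estimate is a quantitative form of Proposition 3 of [5]; compare Lemma 1.6 of [1]. Throughout this section, $F\in\mathcal M_n$, $x^*$ is a dual solution, and $0<\epsilon\le1/2$.

**Proposition 4.** *Let $x\in X$ satisfy $g_P(x)>\epsilon$. Let $w$ be the projection of $x-F(x)$ onto $X$, and let $y=x+t(w-x)$ with $0<t\le1/2$. Then $\|w-x\|\le1$ and*

$$\langle F(y),x-x^*\rangle\ge t\epsilon^2/(18n).$$

**Proof:** The projection inequality reads $\langle F(x),w-z\rangle\le\langle x-w,w-z\rangle$ for all $z\in X$. Taking $z=x$ gives $\langle F(x),x-w\rangle\ge\|x-w\|^2$, and hence $\|x-w\|\le1$. Taking general $z$ gives

$$g_P(x)\le(1+2\sqrt n)\|x-w\|\le3\sqrt n\,\|x-w\|.$$

The dual inequality at $y$ and Lipschitz continuity now yield

$$\langle F(y),x-x^*\rangle\ge t\langle F(y),x-w\rangle\ge t(1-t)\|x-w\|^2\ge t\epsilon^2/(18n).\qquad\square$$

We use Grünbaum's theorem [4]: a cut through the centroid of a convex body leaves at most the fraction $1-1/e$ of its volume.

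Consider the following *centroid scheme* with margin $\delta\in(0,1]$. Start from $Y=X$. At the centroid $z$ of $Y$, either stop with an $\epsilon$-solution, or find a vector $G$ with

$$\|G\|\le2,\qquad\langle G,z-x^*\rangle\ge\delta, \tag{9}$$

and replace $Y$ by $\{x\in Y:\langle G,x-z\rangle\le0\}$. The set $Y$ always contains $x^*+\frac{\delta}{4\sqrt n}(X-x^*)$. The scheme therefore stops after $O(n\log(2n/\delta))$ steps.

**Theorem 3.** *For $n\ge2$ and $0<\epsilon\le1/2$, an $\epsilon$-solution for $F\in\mathcal M_n$ can be found deterministically:*

(i) *by a natural method, with at most $C_n\epsilon^{-(n-1)}$ evaluations;*

(ii) *by a method of any prescribed tolerance $\tau\in(0,1]$, with $O(n\log(n/(\epsilon\tau)))$ evaluations;*

(iii) *by a natural method, with $O(n^2\log(nM/\epsilon))$ evaluations, if $F$ has an $M$-Lipschitz Jacobian for a known $M\ge1$.*

**Proof:** Each method stops as soon as it evaluates an $\epsilon$-solution.

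(i) Evaluate $F$ at the centroid of $X^k$ until the volume of $X^k$ is at most $\epsilon^n$. This takes $O(n\log(2/\epsilon))$ evaluations. By John's ellipsoid theorem, $X^k$ then lies in a slab of width $O_n(\epsilon)$.

Let $\delta=\epsilon/(3\sqrt n)$. As long as the localization set has a point farther than $\delta$ from all evaluated points, evaluate $F$ there. These new points are $\delta$-separated and lie in the intersection of $X$ with the slab. There are thus $O_n(\epsilon^{-(n-1)})$ of them.

When no such point remains, some evaluated point is within $\delta$ of $x^*$. Since $g_P$ is $3\sqrt n$-Lipschitz and $g_P(x^*)=0$, that point is an $\epsilon$-solution.

(ii) Use the centroid scheme with $\delta=\tau\epsilon^2/(36n)$. If $z$ is at distance greater than $\tau/2$ from the half-space of some earlier natural cut, the unit normal of that cut satisfies (9).

Otherwise, evaluate $F$ at $z$, and then at the point $y$ of Proposition 4 with $x=z$ and $t=\tau/2$. Since $\|y-z\|\le\tau/2$, both evaluations respect (2). The vector $G=F(y)$ satisfies (9).

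(iii) Use the centroid scheme with

$$t=\frac{\epsilon^2}{144Mn^{3/2}},\qquad\delta=\frac{t\epsilon^2}{108n}.$$

All evaluations will be made at interior points of the current localization set $X^k$, which therefore keeps a nonempty interior.

If $\operatorname{dist}(z,X^k)\ge\delta$, take for $G$ the unit vector pointing from the projection of $z$ on $X^k$ towards $z$. It satisfies (9), because $x^*\in X^k$.

Otherwise, evaluate $F$ at an interior point $x$ of $X^k$ with $\|x-z\|<\delta$. Choose a basis $v_1,\dots,v_n$ with $\langle F(x),v_i\rangle=-i$, and put $v_0=0$. For small $r>0$ and $i<j$,

$$\langle F(x+rv_i),v_j-v_i\rangle\le-1+r\|v_i\|\,\|v_j-v_i\|<0.$$

So, for small $r$, the points $x+rv_1,\dots,x+rv_n$ can be evaluated in this order, each being interior to the current localization set.

Take $r$ small enough that the resulting finite differences give a matrix $Q$ with $\|Q-\nabla F(x)\|\le t$. A suitable $r$ can be computed in advance from $M$, the basis and $X^k$. With $w$ and $y$ as in Proposition 4, set

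$$G=F(x)+tQ(w-x).$$

Then $\|G-F(y)\|\le2Mt^2$. Consequently $\|G\|\le2$ and

$$\langle G,z-x^*\rangle\ge\frac{t\epsilon^2}{18n}-4M\sqrt n\,t^2-2\delta=\delta.$$

Each step of the scheme uses at most $n+1$ evaluations, which gives the stated bound. □

## Notes

1. A method is taken to be defined, and to obey (2), for every sequence of answers. A rule specified only for answers arising from $\mathcal M_n$ is extended by stopping on all others.
2. Analytic center, volumetric center and centroid methods are natural when they use and retain the cuts (1). So is the ellipsoid method, if it reuses a violated cut instead of evaluating $F$. Methods that drop a cut and later evaluate $F$ beyond it are not natural.
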